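\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\slice}{\mathrm{slice}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tensor Robust Principal Component Analysis: Sharp information-theoretic limits for generic tensors of given CP-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many gross errors can be removed from a generic tensor of known CP-rank when computation is unrestricted and there is no other noise. Fix the order $K\ge3$, let the common side length $d$ grow, and let $\kappa<1$ be the limiting ratio of parameters to entries. The rank may thus be of order $d^{K-1}$. The threshold for the fraction of corrupted entries is $1-\kappa$ if the errors have random locations and do not depend on the tensor. It is $(1-\kappa)/2$ if an adversary chooses their values, and $\min\{1/4,(1-\kappa)/2\}$ if the adversary also chooses their locations and the fraction is measured in every slice.

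The proofs rest on a structure theorem for the sets of entries on which a generic tensor can agree with another tensor of no larger rank. For an arbitrary pattern of errors that do not depend on the tensor, we also give a polynomial-time combinatorial test for recovery. For ranks from two up to nearly the parameter-counting bound, the test is exact over $\C$ up to a change in the rank of twice the sum of the side lengths.
\end{abstract}

\section{Introduction}

Multiway data are often modeled by a tensor of low rank, and some recorded entries are often simply wrong. Robust Principal Component Analysis (RPCA) asks for the low-rank tensor $\X$ given $\Z=\X+\S$, where $\S$ is sparse and of arbitrary magnitude. For incoherent matrices, convex programming solves this problem \cite{CLMW,CSPW}.

Driggs, Becker and Boyd-Graber \cite{DBB} studied a higher-order version based on the tensor atomic norm. Their guarantee is stated in terms of the Tucker-rank, which for a generic tensor stops growing once the CP-rank reaches the side length. In their experiments, however, tensors of much larger CP-rank were recovered, and they asked for guarantees in terms of the CP-rank. A basic question underlies theirs: for which CP-ranks and which amounts of corruption is recovery possible at all?

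We answer this question asymptotically for tensors with generic factors and equal side lengths. We use the programs
\begin{align}
\min_{\X'}\ \|\Z-\X'\|_0 \quad&\text{subject to:}\quad \rank(\X')\le r, \label{P0}\\
\min_{\X'}\ \|\Z-\X'\|_{\slice} \quad&\text{subject to:}\quad \rank(\X')\le r, \label{Pslice}
\end{align}
where $\|\cdot\|_0$ counts nonzero entries and $\|\cdot\|_{\slice}$ is the largest fraction of nonzero entries in a slice. In each of three error models, one of these programs succeeds up to an explicit threshold, and no method succeeds beyond it. For example, a generic $d\times d\times d$ tensor of any rank up to $d^2/6$ can be recovered, for large $d$, after an adversary rewrites $24\%$ of every slice. With $26\%$ this is impossible even at rank one. These results are information-theoretic. We do not give efficient algorithms for \eqref{P0} or \eqref{Pslice}.

The difficulty is that an adversary can choose where a competing tensor agrees with $\X$. We must therefore understand every set of entries, and not only a random one. We show that, at the cost of adding $O(Kd)$ to the rank, this reduces to a question about the integer vectors that index the entries. For $K\ge3$ this cost is negligible on the scale $d^{K-1}$ of the possible ranks.

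Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:structure} proves the structure theorem, and Section \ref{sec:thresholds} derives the recovery guarantees and their converses. Section \ref{sec:topic} treats topic models with more topics than words.

\section{Tensor Preliminaries}\label{sec:prelim}

\subsection{Entries as Monomials}

Let $V$ be a finite set of variables and $E$ a family of $N$ distinct $K$-element subsets of $V$, called \emph{entries}. We identify an entry with its indicator vector in $\mathbb Z^V$. A tensor is an element of $\C^E$. For $x\in\C^V$ and $F\subseteq E$, write $x^e=\prod_{v\in e}x_v$ and $x^F=(x^e)_{e\in F}$. A tensor has \emph{rank} at most $r$ if it has the form
\begin{equation}\label{cp}
\X=x_1^E+\dots+x_r^E,\qquad x_j\in\C^V.
\end{equation}

Our main example is the \emph{grid}. Here $V=[d_1]\sqcup\dots\sqcup[d_K]$ with $K\ge3$ and all $d_k\ge2$, and an entry picks one variable from each mode. Then $x^E$ is an outer product of $K$ vectors, and the rank is the complex CP-rank. A \emph{slice} is the set of entries that contain a given variable. A \emph{mode-$k$ fiber} is obtained by fixing all indices except the $k$th. Our second example, the \emph{triples}, consists of all three-element subsets of $[d]$, $d\ge5$. It describes the off-diagonal part of a symmetric tensor.

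\subsection{Genericity and Decoders}

A property holds \emph{generically} on an irreducible variety if it holds on a nonempty Zariski-open subset. ``Almost every $\X$'' means the tensor \eqref{cp} for Lebesgue-almost all real $x_1,\dots,x_r$. A property of generic complex factors holds for almost every $\X$. In particular, it holds with probability one for Gaussian factors.

A \emph{decoder} is any map from tensors to tensors. It may depend on the parameters of the model, but it is not told where the errors are. It \emph{corrects} a set $\mathfrak A$ of tensors if, for almost every $\X$, it maps $\X+\S$ to $\X$ for all $\S\in\mathfrak A$ simultaneously. Thus $\S$ may be chosen from $\mathfrak A$ after seeing $\X$. For \eqref{P0} and \eqref{Pslice} we require $\X$ to be the unique minimizer among complex tensors of rank at most $r$, which implies the same among real ones.

\subsection{Sets of Entries}

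For $F\subseteq E$, let $\langle F\rangle\subseteq\mathbb Z^V$ be the group that $F$ generates, and let $\rk F$ be the dimension of its linear span. Put
\[
s=\rk E,\qquad c(F)=s-\rk F .
\]
For the grid, $s=d_1+\dots+d_K-K+1$ is the number of parameters of a rank-one tensor. For the triples, $s=d$. A \emph{basis} is a set of $s$ linearly independent entries.

A nonempty set $F$ is \emph{connected} if it has no partition into two nonempty parts with independent linear spans. It is \emph{generating} if $\langle F\rangle=\langle E\rangle$. We call $F$ \emph{$q$-thick} if
\[
|F\setminus F'|\ge q\,(\rk F-\rk F')\qquad\text{for all }F'\subseteq F .
\]
By Edmonds' base packing theorem \cite{Edmonds}, $F$ contains $q\ge1$ disjoint bases if and only if $\rk F=s$ and $F$ is $q$-thick.

A \emph{block} is a nonempty set of the form $E\cap\Lambda$, where $\Lambda$ is a subgroup of $\mathbb Z^V$. In the grid, a sub-box is a block, and so is the set of entries whose indices have even sum. A \emph{frame} is a union, possibly empty, of blocks whose linear spans are independent. A frame is \emph{proper} if it is not $E$.

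\begin{lemma}\label{lem:frames}
Let $E$ be a grid or the triples. Then $E$ is connected, and $|E\setminus F|\ge (N/s)\,c(F)$ for all $F\subseteq E$. Every proper frame $\Phi$ satisfies $|E\setminus\Phi|\ge N/(3s)$. There are at most $(Ns+1)^{Ks}$ frames.
\end{lemma}

\begin{proof}
In the grid, let $o=(1,\dots,1)$ and let $B$ consist of the entries that differ from $o$ in at most one index. In the triples, let $o=\{1,2,3\}$ and let $B$ consist of $\{1,3,4\}$, $\{2,3,4\}$ and all $\{1,2,i\}$. In both cases $B$ is a generating basis.

For each $e\in B\setminus\{o\}$, replace one variable shared by $o$ and $e$ with a new one. This gives four distinct entries with $o+e'=e+o'$. No proper part of this relation holds on its own, so the four entries form a connected set. The union $F_0$ of these sets is connected and generating, and $|F_0|\le3s$. Since $F_0$ spans $E$, the set $E$ is connected too.

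Permutations of the variables act transitively on $E$. A uniformly random image of a set $D$ therefore has on average $|D|\,|E\setminus F|/N$ elements outside $F$. Every image of $B$ has at least $c(F)$ such elements, which gives the first inequality. If an image of $F_0$ lies in a frame, then it lies in a single block because it is connected, and that block is $E$ because it is generating. This gives the second inequality.

Finally, a block $\Phi$ of rank $n$ equals $E\cap\langle\Phi\rangle$. By Hadamard's inequality, $n$ independent entries of $\Phi$ generate a subgroup of index at most $K^{n/2}$ in $\langle\Phi\rangle$. Each further generator that is needed at least halves the index, so $Kn$ entries suffice to generate $\langle\Phi\rangle$. A frame is thus specified by at most $Ks$ entries, each labeled with one of at most $s$ blocks.
\end{proof}

\section{Main Results}\label{sec:main}

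A tensor of rank $r$ has $rs$ parameters and $N$ entries. The limits of recovery depend on the rank only through the ratio of these numbers.

\begin{theorem}\label{thm:main}
Fix $K\ge3$, $\kappa\in[0,1)$ and $\rho\in(0,1)$. Let $E$ be the grid with all sides equal to $d$, and let $r=r(d)\ge1$ satisfy $rs/N\to\kappa$. Let $\Omega$ be a uniformly random set of $\lfloor\rho N\rfloor$ entries. There is $c_0>0$ such that the following hold for all large $d$.
\begin{enumerate}
\item[(a)] If $\rho<1-\kappa$, then with probability at least $1-\exp(-c_0d^{K-1})$, program \eqref{P0} corrects $\{\S\}$ for each $\S$ with support $\Omega$. If $\rho>1-\kappa$, then for every $\Omega$, almost every $\X$ agrees outside $\Omega$ with a different tensor of real rank at most $r$.
\item[(b)] If $\rho<(1-\kappa)/2$, then with the same probability, \eqref{P0} corrects the set of all tensors supported in $\Omega$. If $\rho>(1-\kappa)/2$, no decoder does so with probability greater than $1/2$.
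\item[(c)] If $\rho<\min\{1/4,(1-\kappa)/2\}$, then \eqref{Pslice} corrects $\{\S:\|\S\|_{\slice}\le\rho\}$. If $\rho>\min\{1/4,(1-\kappa)/2\}$, no decoder does.
\end{enumerate}
\end{theorem}

Some restriction on slices is necessary in (c), because a fully corrupted slice cannot be restored. The theorem rests on the following non-asymptotic statement. The \emph{agreement set} of $\X$ and $\X'$ is $\{e:\X_e=\X'_e\}$.

\begin{theorem}\label{thm:structure}
Let $E$ be any family of entries, let $r\ge1$, and put $q=r+2s$. For generic factors in \eqref{cp} the following holds. If $\X'$ has rank at most $r$, then its agreement set $A$ with $\X$ contains a frame $\Phi$ such that
\[
|A\setminus\Phi|\le q\,c(\Phi).
\]
\end{theorem}

Agreement on a frame of corank $c$ leaves $rc$ parameters free. The theorem says that these parameters buy at most $(r+2s)c$ further agreements, however $\X'$ is chosen. The same method treats a prescribed pattern of errors.

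\begin{theorem}\label{thm:pattern}
Let $E$ be a grid, let $\Omega\subseteq E$ be arbitrary, and put $G=E\setminus\Omega$.
\begin{enumerate}
\item[(a)] If $G$ is connected, is generating, and contains $r+2s$ disjoint bases, then \eqref{P0} corrects $\{\S\}$ for each $\S$ with support $\Omega$.
\item[(b)] Let $2\le r\le N/s-2s$. Unless $G$ is connected, is generating, and contains $r$ disjoint bases, almost every $\X$ agrees on $G$ with a different tensor of complex rank at most $r$.
\end{enumerate}
\end{theorem}

The three conditions can be tested in polynomial time by Gaussian elimination, the Smith normal form and matroid partitioning. The two parts match to first order when the rank is much larger than the side lengths.

One might expect \eqref{P0} to reach the threshold in Theorem \ref{thm:main}(c) as well. Appendix \ref{app} shows that it can fall short.

\begin{proposition}\label{prop:l0}
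In the setting of Theorem \ref{thm:main}, let $\theta=\frac12\big(1-(1-2/K)^K\big)$. For large $d$, program \eqref{P0} corrects $\{\S:\|\S\|_{\slice}\le\rho\}$ if $2\rho<\min\{\theta,1-\kappa\}$, and it does not if $2\rho>\min\{\theta,1-\kappa\}$.
\end{proposition}

For $K=3$, this replaces $1/4$ by $13/54$.

We now compare with earlier guarantees. The theorem of \cite{DBB}, extended to all orders in \cite{GJL}, assumes incoherence, small Tucker-rank, and a small unspecified fraction of randomly located errors. Deterministic supports are treated in \cite{AJSN} for CP-rank below the side length and in \cite{CLX} for small Tucker-rank. Both of those works give efficient algorithms. When entries are missing but not corrupted, Kivva and Potechin \cite{KP} efficiently complete random third-order tensors up to rank $d^{3/2}/\mathrm{polylog}(d)$. Genericity and incoherence are different assumptions, and neither implies the other.

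The atomic-norm program of \cite{DBB} minimizes $\|\X'\|_*+\lambda\|\Z-\X'\|_{\rm sum}$, where the second norm is the entrywise $\ell_1$-norm. It can be far from the threshold in (c). Suppose it returns $\X\ne0$ whenever $\|\S\|_{\slice}\le\rho$. Taking $\S$ to be the indicator of a cube of side $b=\lfloor\rho^{1/(K-1)}d\rfloor$ and comparing with $\X'=\Z$ gives $\lambda\le b^{-K/2}$. Taking $\S=0$ and comparing with $\X'=0$ gives $\|\X\|_*\le\lambda d^{K/2}\|\X\|_F$. Hence $b/d\le(\|\X\|_F/\|\X\|_*)^{2/K}$. Near a sum of $r\le d$ terms with orthonormal factors, this forces $\rho=O(r^{-(K-1)/K})$.

The closest work concerns generic completion. Rank one is analyzed in \cite{KKKR}, and higher rank is formulated as hypergraph rigidity in \cite{CMNT}. Hamaguchi and Tanigawa \cite{HT} show that $(1+o(1))d\log d$ random entries determine a generic tensor of constant rank. Mohammadi, Sidman and Theran \cite{MST} study when the algebraic matroid of a secant variety is a matroid union, which would make the count of disjoint bases exact, and give examples where it is not. For fully observed tensors, Blomenhofer and Casarotti \cite{BC} prove generic uniqueness of the CP-decomposition up to rank about $N/s-s$.

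We borrow two ideas. The first is the stationarity argument of {\AA}dlandsvik \cite{Ad}, Nenashev \cite{Ne} and \cite{BC}, which appears below as Lemma \ref{lem:exchange}. In \cite{BC} it is combined with an irreducible group action. An arbitrary set of entries is invariant only under a torus, and this is what leads to the combinatorial conditions. The second idea is to pass from dimension counts to uniqueness through tangency, as in \cite{CO,CM,MM}. We give direct proofs of the versions we need.

\section{Proof of Theorem \ref{thm:structure}}\label{sec:structure}

We show that a thick connected set of entries determines the rank-one terms on that set. We then find such sets inside an arbitrary agreement set.

Fix a nonempty $F\subseteq E$ and let $n=\rk F$. Products of vectors in $\C^F$ are taken entrywise. Define
\[
H_F=\{x^F:x\in(\C^*)^V\},\qquad T_F=\{(\langle u,e\rangle)_{e\in F}:u\in\C^V\}.
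\]
We omit the subscript when $F$ is clear. The set $H$ is a closed connected subgroup of $(\C^*)^F$ of dimension $n$, it contains the nonzero constants, and its tangent space at $h$ is $hT$. It is open in its Zariski closure $Y\subseteq\C^F$, and $Y$ contains $x^F$ for every $x\in\C^V$. The group $H$ acts on the coordinates of $\C^F$ by distinct characters, so
\begin{equation}\label{coord}
\text{every $H$-invariant subspace of $\C^F$ is a coordinate subspace.}
\end{equation}
For $\mathbf h=(h_1,\dots,h_m)\in H^m$, let $W(\mathbf h)=h_1T+\dots+h_mT$, and let $f_m(F)$ be its generic dimension. This is the generic rank of the Jacobian of $(x_j)\mapsto\sum_{j\le m}x_j^F$, so it is also the dimension of the closure of the image. We set $f_m(\emptyset)=0$. Call $F$ \emph{$m$-free} if $f_m(F)=mn$, that is, if the sum is generically direct. An $m$-free set is $m'$-free for all $m'\le m$.

\subsection{Independence of Tangent Spaces}

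\begin{lemma}\label{lem:exchange}
Assign to each tuple $\mathbf h$ of points of $H$ a subspace $I(\mathbf h)\subseteq T$ that does not depend on the order of the points and can only grow when a point is added. Suppose its dimension is $a_m$ for generic $m$-tuples. If $a_m=a_{m+1}$, then $I(\mathbf h)$ is one fixed subspace for generic $\mathbf h\in H^m$.
\end{lemma}

\begin{proof}
For generic $(\mathbf h,\mathbf h')\in H^m\times H^m$, the inclusions
\[
I(h_1,h_2,\dots,h_m)\subseteq I(h_1,h_1',h_2,\dots,h_m)\supseteq I(h_1',h_2,\dots,h_m)
\]
are equalities, by dimension. After $m$ such exchanges, $I(\mathbf h)=I(\mathbf h')$. Now fix a generic $\mathbf h'$.
\end{proof}

\begin{lemma}\label{lem:free}
If $F$ is $q$-thick for an integer $q>n$, then $F$ is $(q-n)$-free.
\end{lemma}

\begin{proof}
Let $I(\mathbf h)=T\cap W(\mathbf h)$. Multiplying all points by an element of $H$ preserves dimensions, so $T+W(\mathbf h)$ has generic dimension $f_{m+1}(F)$. Hence $a_m=n+f_m(F)-f_{m+1}(F)$. The sequence $a_m$ is nondecreasing and takes values in $\{0,\dots,n\}$. So $a_m=a_{m+1}$ for some $m$ with $q-n\le m+1\le q$. By Lemma \ref{lem:exchange}, $I(\mathbf h)$ equals a fixed space $I_0$ for generic $\mathbf h\in H^m$.

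For each $g\in H$ we have $gI_0\subseteq W(g\mathbf h)$ generically, and therefore $gI_0\subseteq W(\mathbf h)$ generically. Let $C$ be the span of all the spaces $gI_0$. Finitely many of them span it, so $C\subseteq W(\mathbf h)$ for generic $\mathbf h$. By \eqref{coord}, $C$ is the kernel of the restriction $\pi:\C^F\to\C^{F'}$ for some $F'\subseteq F$.

Suppose $t\in T$ and $\pi t\in\pi W(\mathbf h)$. Then $t\in W(\mathbf h)+C=W(\mathbf h)$, so $t\in I_0\subseteq C$ and $\pi t=0$. The map $\pi$ sends $H_F$ onto $H_{F'}$ and $T_F$ onto $T_{F'}$. Thus the number $a_m$ for the set $F'$ is zero, and so are the earlier ones. This gives $f_{m+1}(F')=(m+1)\rk F'$, and
\[
f_{m+1}(F)=|F\setminus F'|+(m+1)\rk F'\ge q(n-\rk F')+(m+1)\rk F'\ge(m+1)n .
\]
So $F$ is $(m+1)$-free, and $m+1\ge q-n$.
\end{proof}

\subsection{Uniqueness of the Rank-One Terms}

The same exchange argument controls second derivatives.

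\begin{lemma}\label{lem:second}
Let $F$ be connected and $(r+n)$-free. For generic $\mathbf h\in H^r$ and every $j$, the only vectors $u\in T$ with $h_juT\subseteq W(\mathbf h)$ are the constants.
\end{lemma}

\begin{proof}
Let $I(\mathbf h)=\{u\in T:uT\subseteq T+W(\mathbf h)\}$. On a dense open set this is the kernel of a matrix that depends rationally on $\mathbf h$, so it has a generic dimension $a_m\in\{1,\dots,n\}$. After dividing all points by $h_j$, the claim becomes $a_{r-1}=1$.

There is $m$ with $r-1\le m\le r+n-2$ and $a_m=a_{m+1}$. Let $I_0$ be the fixed space from Lemma \ref{lem:exchange}, and let $u\in I_0$. For generic $h_1,\dots,h_{m+1}$,
\[
uT\subseteq T+\sum_{i\ne j}h_iT\qquad\text{for every }j\le m+1 .
\]
The spaces $T,h_1T,\dots,h_{m+1}T$ are independent because $m+2\le r+n$. Hence $uT\subseteq T$. Every polynomial in $u$ then maps $T$ into $T$. In particular, so does the indicator of a level set $F_1$ of $u$. It follows that $T=T_{F_1}\oplus T_{F\setminus F_1}$, which means $\rk F=\rk F_1+\rk(F\setminus F_1)$. Since $F$ is connected, $u$ is constant. Thus $a_{r-1}\le a_m=1$.
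\end{proof}

\begin{lemma}\label{lem:unique}
Let $F$ be connected and $(r+2n)$-thick. For generic $\mathbf h\in H^r$, every $\mathbf y\in Y^r$ with $\sum_jy_j=\sum_jh_j$ is a permutation of $\mathbf h$.
\end{lemma}

\begin{proof}
Thickness gives $|F|\ge2$, so $n\ge2$. By Lemma \ref{lem:free}, $F$ is $(r+n)$-free. Let $\sigma:Y^r\to\C^F$ be the sum, and let $\Sigma$ be the closure of its image. It is irreducible of dimension $rn$. Let $O\subseteq H^r$ be a dense open set on which the spaces $h_jT$ are independent and Lemma \ref{lem:second} applies. The set $Y^r\setminus O$ has dimension less than $rn$, so its image is not dense in $\Sigma$. Consequently, for generic $\mathbf h$, the point $\sigma(\mathbf h)$ is smooth on $\Sigma$ and all of its preimages lie in $O$.

Let $\mathbf y$ be such a preimage. The map $\sigma$ is a local biholomorphism onto $\Sigma$ at both $\mathbf h$ and $\mathbf y$. So $\mathbf y$ extends locally to a holomorphic function of $\mathbf h$ with $\sigma(\mathbf y)=\sigma(\mathbf h)$.

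The second fundamental form of $\Sigma$ is the second derivative of a local parametrization, taken modulo the tangent space. It does not depend on the parametrization. In the parametrization $(u_j)\mapsto\sum_jh_j\exp(u_j)$, with $u_j\in T$, it is
\[
\Big(\sum_jh_ju_j,\ \sum_jh_jv_j\Big)\longmapsto\sum_jh_ju_jv_j \pmod{W(\mathbf h)} .
\]
By Lemma \ref{lem:second}, its kernel is $L=\operatorname{span}(h_1,\dots,h_r)$. The same computation at $\mathbf y$ gives $L=\operatorname{span}(y_1,\dots,y_r)$. This holds throughout a neighborhood, so $y_i=\sum_j\gamma_{ij}h_j$ with holomorphic coefficients.

Suppose $\gamma_{ij}\ne0$. Differentiating with respect to $h_j$ shows that $h_jT\subseteq y_iT+L$. The space $(y_iT+L)/L$ has dimension at most $n-1$, because $y_i\in L$. Two of the spaces $h_jT$ together have dimension $2(n-1)$ modulo $L$. Hence only one $\gamma_{ij}$ is nonzero for each $i$. The $y_i$ are independent, so they are multiples of distinct $h_j$. Equality of the sums makes each multiple equal to one.
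\end{proof}

\subsection{Constructing the Frame}

Choose the factors to have nonzero coordinates and so that Lemma \ref{lem:unique} applies to $(x_1^F,\dots,x_r^F)$ for every connected $q$-thick $F\subseteq E$. These are finitely many generic conditions, and $q=r+2s\ge r+2\rk F$.

Let $\X'=\sum_jy_j^E$ have agreement set $A$ with $\X$. Choose $B\subseteq A$ to minimize $|A\setminus B|+q\rk B$. Comparing $B$ with its subsets shows that it is $q$-thick. Comparing it with $A$ gives $|A\setminus B|\le q\,c(B)$. Partition $B$ into connected sets $B_1,\dots,B_t$ with independent spans. Each $B_l$ is $q$-thick, since rank is additive across this partition.

By Lemma \ref{lem:unique}, for each $l$ there is a permutation $\pi_l$ with $y_{\pi_l(j)}^e=x_j^e\ne0$ for all $j$ and all $e\in B_l$. In particular, the $y_j$ are nonzero on every variable that occurs in $B_l$. Multiplying and dividing these identities extends them to the block $\Phi_l=E\cap\langle B_l\rangle$, so $\Phi_l\subseteq A$. The union $\Phi$ of these blocks is a frame with $B\subseteq\Phi\subseteq A$ and $c(\Phi)=c(B)$. This proves Theorem \ref{thm:structure}. \qed

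\section{Proofs of Theorems \ref{thm:main} and \ref{thm:pattern}}\label{sec:thresholds}

We keep the notation $q=r+2s$. If $q\le N/s$, then $E$ is connected and $q$-thick by Lemma \ref{lem:frames}. In that case $f_r(E)=rs$, and Lemma \ref{lem:unique} applies to $E$. In Theorem \ref{thm:main} we have $s^2/N\to0$ because $K\ge3$. Hence $qs/N\to\kappa<1$, and $q\le N/s$ for large $d$.

The converses use the following lemma.

\begin{lemma}\label{lem:confuse}
Suppose $f_r(A)<f_r(E)$, and let $\mathcal N$ be a null set of real factors. For almost every $\X$ there is $\X'\ne\X$ that agrees with $\X$ on $A$ and has real factors outside $\mathcal N$, arbitrarily close to those of $\X$.
\end{lemma}

\begin{proof}
By the constant rank theorem, almost all real factors are covered by countably many product charts $(a,b)$ in which the entries in $A$ depend only on $a$, while some other entry has nonvanishing derivative in $b$. By Fubini's theorem, for almost every $a$ the set of $b'$ with $(a,b')\notin\mathcal N$ is dense. Choose $b'$ in this set, close to $b$, so that the latter entry changes.
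\end{proof}

\subsection{Fixed Patterns}

\paragraph{Proof of Theorem \ref{thm:pattern}(a).}
Lemma \ref{lem:unique} applies to $G$, and $G$ is generating. So for generic factors, $\X$ is the only tensor of rank at most $r$ with its values on $G$. By Lemma \ref{lem:free}, $G$ is $(r+1)$-free, and $f_r(G)=rs$.

Deleting one entry $e$ from $G$ does not lower $f_r$. Otherwise the coordinate vector of $e$ would lie in $W(\mathbf h)$ for generic $\mathbf h\in H_G^r$. It would then lie in every sum of $r$ out of $r+1$ independent spaces, and so be zero. Each further deletion lowers $f_r$ by at most one. Therefore
\begin{equation}\label{redundant}
f_r(G')>rs-|G\setminus G'|\qquad\text{for all }G'\subsetneq G .
\end{equation}

For $A\subseteq E$, let $\Sigma_A\subseteq\C^A$ be the closure of the set of restrictions of tensors of rank at most $r$. Fix $\S$. The condition $(\X+\S)|_A\in\Sigma_A$ is closed in the factors. Choose $\X$ generic, so that for each $A$ it satisfies this condition only if all factors do.

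Suppose $\X'$ has rank at most $r$ and agrees with $\Z$ on a set $A$ with $|A|\ge|G|$. Then $\Sigma_A+\S|_A\subseteq\Sigma_A$. The vectors $v$ with $\Sigma_A+v\subseteq\Sigma_A$ form a set closed under addition and under multiplication by $H_A$, which contains the nonzero scalars. By \eqref{coord} they form a coordinate subspace, and this subspace contains $\C^{A\cap\Omega}$. Hence
\[
rs\ge f_r(A)=|A\cap\Omega|+f_r(A\cap G)\ge|G\setminus A|+f_r(A\cap G).
\]
By \eqref{redundant}, $G\subseteq A$. Thus $\X'=\X$. \qed

\paragraph{Proof of Theorem \ref{thm:pattern}(b).}
If $G$ does not contain $r$ disjoint bases, Edmonds' theorem gives $G'\subseteq G$ with $|G\setminus G'|<r\,c(G')$. Then $f_r(G)\le|G\setminus G'|+r\rk G'<rs$, and Lemma \ref{lem:confuse} applies.

For the other two conditions, recall that a homomorphism from a subgroup of $\mathbb Z^V$ to $\C^*$ extends to $\mathbb Z^V$, and so has the form $e\mapsto z^e$. If $G$ is not generating, choose $z$ with $z^e=1$ on $G$ but not on all of $E$, and replace $x_1$ by $zx_1$. If $G$ splits into parts $G_1,G_2$ with independent spans, choose $y_1$ whose monomials match those of $x_1$ on $G_1$ and those of $x_2$ on $G_2$. Choose $y_2$ the other way around. Replacing $x_1,x_2$ by $y_1,y_2$ preserves the entries in $G$. It changes the tensor, by Lemma \ref{lem:unique} applied to $E$. \qed

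\subsection{Random Supports}\label{sec:random}

Fix $\epsilon>0$. For a given proper frame $\Phi$ and large $d$, Hoeffding's inequality for sampling without replacement \cite{Hoeffding} shows that
\begin{equation}\label{disc}
|\Omega\setminus\Phi|\le(\rho+\epsilon)|E\setminus\Phi|
\end{equation}
fails with probability at most $\exp(-2\epsilon^2|E\setminus\Phi|)$. By Lemma \ref{lem:frames}, $|E\setminus\Phi|\ge N/(3s)$, which is of order $d^{K-1}$, and there are $\exp(O(d\log d))$ frames. So \eqref{disc} holds for all proper frames with probability at least $1-\exp(-c_0d^{K-1})$. The same lemma gives, for large $d$,
\begin{equation}\label{cost}
q\,c(\Phi)\le(\kappa+\epsilon)|E\setminus\Phi| .
\end{equation}

\paragraph{Proof of Theorem \ref{thm:main}(a).}
Let $\rho<1-\kappa$ and $G=E\setminus\Omega$. For small $\epsilon$, \eqref{disc} and \eqref{cost} give $|G\setminus\Phi|>q\,c(\Phi)$ for all proper frames. In particular, $G$ lies in no proper frame. Taking $\Phi=E\cap\langle G\rangle$ shows that $G$ is generating. A splitting $G=G_1\cup G_2$ would put $G$ in the frame $(E\cap\langle G_1\rangle)\cup(E\cap\langle G_2\rangle)$, which is proper because $E$ is connected. So $G$ is connected. Taking $\Phi=E\cap\langle G'\rangle$ for $G'\subseteq G$ shows that $G$ is $q$-thick. Now apply Theorem \ref{thm:pattern}(a).

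If $\rho>1-\kappa$, then $f_r(G)\le|G|<rs$, and Lemma \ref{lem:confuse} applies. \qed

\paragraph{Proof of Theorem \ref{thm:main}(b).}
Let $\S$ be supported in $\Omega$, and let $\X'\neq\X$ have rank at most $r$ and agreement set $A$ with $\X$. Consider the difference of the objectives at $\X'$ and $\X$. An entry of $E\setminus A$ contributes $1$ if it is outside $\Omega$, and at least $-1$ otherwise. So for every $\Phi\subseteq A$,
\begin{equation}\label{hamming}
\|\Z-\X'\|_0-\|\Z-\X\|_0\ \ge\ |E\setminus\Phi|-|A\setminus\Phi|-2|\Omega\setminus\Phi| .
\end{equation}
Take the frame from Theorem \ref{thm:structure}. It is proper, so by \eqref{disc} and \eqref{cost} the right side is at least $(1-\kappa-2\rho-3\epsilon)|E\setminus\Phi|$. This is positive if $2\rho<1-\kappa$ and $\epsilon$ is small.

For the converse, suppose $\X\ne\X'$ agree outside $\Omega\cup\Omega'$, and define
\begin{equation}\label{mix}
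\Z=\X'\text{ on }\Omega,\qquad \Z=\X\text{ elsewhere.}
\end{equation}
Then $\Z-\X$ is supported in $\Omega$ and $\Z-\X'$ is supported in $\Omega'$. By Lemma \ref{lem:confuse}, if fewer than $rs$ entries lie outside $\Omega\cup\Omega'$, no decoder corrects both the tensors supported in $\Omega$ and those supported in $\Omega'$.

Order $E$ at random, and let $\Omega$ and $\Omega'$ be the first and the last $\lfloor\rho N\rfloor$ entries. If $2\rho>1-\kappa$ and $d$ is large, fewer than $rs$ entries remain. Both sets are uniformly distributed, and a decoder succeeds on at most one of them. Its probability of success is therefore at most $1/2$. \qed

\subsection{Adversarial Supports}

Let $M=d^{K-1}$ be the size of a slice, and put
\[
q'=\max\{q,\ N/(2s)\},\qquad \kappa'=Kq'/M .
\]
Then $\kappa'\ge1/2$ and $\kappa'\to\max\{\kappa,1/2\}$. We first reduce the frame to one block.

\begin{lemma}\label{lem:block}
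In the grid with all sides equal to $d\ge4$, Theorem \ref{thm:structure} holds with $\Phi$ empty or a single block, provided $q$ is replaced by $q'$.
\end{lemma}

\begin{proof}
We claim that a set $F$ of rank $n\ge1$ has at most $g(n)=((n+K-1)/K)^K$ entries. Suppose the first index takes $b_1$ values on $F$. Keep the entries with the most frequent value, suppose the second index takes $b_2$ values on these, and continue. We end with one entry $e$, so $|F|\le b_1\cdots b_K$. At step $k$, pick one discarded entry for each of the $b_k-1$ discarded values. Their differences from $e$ are independent, as one sees by inspecting the modes in order. They have coordinate sum zero, so they are also independent of $e$. Hence $n\ge1+\sum_k(b_k-1)$, and the claim follows from the AM--GM inequality.

We have $g(1)=1\le N/(2s)$ and $g(s/2)\le((d+1)/2)^K\le N/4$. By convexity, $g(n)\le nN/(2s)$ for $1\le n\le s/2$. Now keep only a block of largest rank in the frame. Every other block has rank $n\le s/2$. Discarding it raises the corank by $n$ and removes at most $q'n$ entries.
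\end{proof}

Given a block $\Phi$, call two indices of mode $k$ \emph{equivalent} if their coordinate vectors differ by an element of $\langle\Phi\rangle$. Whether an entry lies in $\Phi$ depends only on the classes of its indices. Let $m_k$ be the number of classes in mode $k$. The differences within classes, together with one entry of $\Phi$, span a space of dimension $1+\sum_k(d-m_k)$. So $c(\Phi)\le\sum_k(m_k-1)$, and Lemma \ref{lem:block} gives
\begin{equation}\label{extra}
|A\setminus\Phi|\le\kappa'M\cdot\frac1K\sum_k(m_k-1).
\end{equation}
If $\Phi$ is empty, the lemma gives $|A|\le q's\le\kappa'N$.

\paragraph{Proof of Theorem \ref{thm:main}(c).}
Let $a=1-2\rho>\max\{\kappa,1/2\}$, and fix $\epsilon>0$ with $a\ge\kappa'+\epsilon$ for large $d$. Suppose $\X'\ne\X$ is feasible for \eqref{Pslice} and does at least as well as $\X$. Then the agreement set $A$ has density at least $a$ in every slice. In particular $|A|>\kappa'N$, so the set $\Phi$ from Lemma \ref{lem:block} is a block.

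Fix a mode $k$, and let $p_i$ be the density of $\Phi$ in slice $i$. It is constant on classes. A mode-$k$ fiber meets $\Phi$ in at most one class, so the sum of $p_i$ over one representative of each class is at most one. Choose a \emph{leading} class with the largest density $p^{(k)}$, and let $b_k$ be the number of indices outside it. These indices have $p_i\le1/2$. With $m_*=\max_km_k$, inequality \eqref{extra} gives
\begin{equation}\label{deficit}
\epsilon b_k\ \le\sum_{i\text{ not leading}}(a-p_i)\ \le\ \frac{|A\setminus\Phi|}{M}\ \le\ \kappa'(m_*-1).
\end{equation}

Let $k_*$ be a mode with $m_*$ classes. Separating out one representative of each non-leading class shows that the sum for this mode is at least
\[
(m_*-1)a-(1-p^{(k_*)})+(b_{k_*}-m_*+1)(a-1/2).
\]
Together with the upper bound in \eqref{deficit}, this yields
\begin{equation}\label{lead}
\epsilon\,b_{k_*}\le1-p^{(k_*)} .
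\end{equation}
Thus $m_*-1\le b_{k_*}\le1/\epsilon$. By \eqref{deficit}, $b_k\le1/\epsilon^2$ for all $k$, and $|A\setminus\Phi|\le M/\epsilon$.

The product of the leading classes is a box that misses at most $KM/\epsilon^2$ entries. It is either contained in $\Phi$ or disjoint from $\Phi$. Since $|A|>N/2$, it is contained in $\Phi$ for large $d$. Hence $1-p^{(k_*)}\le K/(\epsilon^2d)$, and \eqref{lead} forces $b_{k_*}=0$ for large $d$. Then every mode has one class, so $\Phi=E$. This contradicts $\X'\neq\X$.

For the converse, let $|e|$ be the sum of the indices of $e$. If $2\rho>1-\kappa$, let $\Omega$ and $\Omega'$ consist of the entries for which $|e|\bmod d$ is among the first, respectively last, $\lfloor\rho d\rfloor$ residues. Both have density at most $\rho$ in every slice, and fewer than $rs$ entries lie outside their union. The argument following \eqref{mix} applies.

If $\rho>1/4$, let $\X'_e=(-1)^{|e|}\X_e$. This changes signs in the factors, so it preserves null sets. Let $\Omega$ and $\Omega'$ consist of the entries with $|e|\equiv1$ and $|e|\equiv3\pmod4$. Both have density at most $\lceil d/4\rceil/d\le\rho$ in every slice. For almost every $\X$, a decoder would have to map the tensor \eqref{mix} to both $\X$ and $\X'$. \qed

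\section{Tensor RPCA for Topic Modeling}\label{sec:topic}

In Latent Dirichlet Allocation with topics $\nu_1,\dots,\nu_r$ on $d$ words and Dirichlet parameters $\beta_j$, a combination of the first three moments equals \cite{AGHKT}
\[
\mathcal M_3=\sum_{j=1}^rw_j\,\nu_j\otimes\nu_j\otimes\nu_j,\qquad w_j=\frac{2\beta_j}{\beta_0(\beta_0+1)(\beta_0+2)},\qquad\beta_0=\sum_j\beta_j .
\]
Following \cite{DBB}, we model systematic errors as corruptions of $\mathcal M_3$ on a random set of word triples. We treat entries with a repeated word as unreliable and ignore sampling noise. The number of topics may now be quadratic in the size of the vocabulary.

\begin{corollary}
Let $6r/d^2\to\kappa<1$, and let $\Omega$ be a uniformly random set of $\lfloor\rho\binom d3\rfloor$ triples, where $\rho<(1-\kappa)/2$. For large $d$, the following holds with probability at least $1-\exp(-c_0d^2)$. For almost all topics and Dirichlet parameters, the pairs $(w_j,\nu_j)$ can be recovered up to order, without knowledge of $\Omega$, from any symmetric tensor that equals $\mathcal M_3$ on the triples of distinct words outside $\Omega$. If $\rho>(1-\kappa)/2$, no method achieves this with probability greater than $1/2$.
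\end{corollary}

\begin{proof}
Let $E$ be the triples and put $x_j=w_j^{1/3}\nu_j$. Then $rs/N\to\kappa$, and the off-diagonal part of $\mathcal M_3$ is \eqref{cp}. The vector $w$ is proportional to $\beta$, and $\sum_jw_j$ is a strictly decreasing function of $\beta_0$ with nonzero derivative. So the map from positive parameters to factors is a diffeomorphism onto an open set. The proof of Theorem \ref{thm:main}(b) uses only Lemmas \ref{lem:frames}, \ref{lem:free} and \ref{lem:confuse} and Theorem \ref{thm:structure}, all of which apply to the triples. It gives the converse and shows that \eqref{P0} returns $\sum_jx_j^E$. Lemma \ref{lem:unique} then determines the terms $x_j^E$. Each of these determines the positive vector $x_j$, since $\rk E=d$.
\end{proof}

\section{Conclusion}

For generic tensors of fixed order $K\ge3$ with large equal sides, the limit of tensor RPCA is set by the ratio $\kappa$ of CP parameters to entries. Randomly located errors cost one entry each if they are independent of the tensor, and two entries each if their values are adversarial. Adversarial locations add one further obstruction, a change of signs, which caps the corruption at a quarter of each slice. The recovery beyond full Tucker-rank observed in \cite{DBB} is therefore possible in principle up to rank $(1-o(1))d^{K-1}/K$, as the fraction of errors tends to zero.

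Our arguments are algebraic and give no bounds on sensitivity to dense noise. It remains open how much of this region can be reached by stable or polynomial-time methods.

\appendix
\section{Proof of Proposition \ref{prop:l0}}\label{app}

\paragraph{Recovery.}
Let $2\rho<\min\{\theta,1-\kappa\}$. Since $\theta\le1/2$, there is $\epsilon>0$ such that $\theta-2\rho$ and $1-2\rho-\kappa'$ both exceed $\epsilon$ for large $d$. Let $\Omega$ be the support of $\S$, let $\X'\ne\X$ have rank at most $r$, and take $\Phi$ from Lemma \ref{lem:block}. We show that the right side of \eqref{hamming} is positive. If $\Phi$ is empty, it is at least $(1-\kappa'-2\rho)N$.

Otherwise, let a largest class in mode $k$ have $(1-\beta_k)d$ elements, and let $R$ be the product of these classes. Put $\ell_k=(m_k-1)/d\le\beta_k$, and let $\beta$ and $\ell$ be the averages over $k$. Set $\tau=\min\{1,K\beta\}$ if $R\subseteq\Phi$, and $\tau=1$ if not. Then $\tau\ge\ell$, and $\tau>0$ because $\Phi\neq E$. Covering $E\setminus\Phi$ by slices gives $|\Omega\setminus\Phi|\le\rho\tau N$, and \eqref{extra} gives $|A\setminus\Phi|\le\kappa'\ell N$. We claim that
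\begin{equation}\label{iso}
|\Phi|/N\le1-\theta\tau-(1-\theta)\ell+K\tau/d .
\end{equation}
Given this, the right side of \eqref{hamming}, divided by $N$, is at least
\[
(\theta-2\rho)(\tau-\ell)+(1-2\rho-\kappa')\ell-K\tau/d\ \ge\ (\epsilon-K/d)\tau>0 .
\]

To prove \eqref{iso}, let $\mu_k$ be the law in $\mathbb Z^V/\langle\Phi\rangle$ of a uniformly random coordinate vector of mode $k$. Then $|\Phi|/N=(\mu_1*\dots*\mu_K)(0)$. Remove mass $1/d$ from every class except the chosen largest one, leaving a measure $\mu_k'$ of mass $1-\ell_k$. Each of these $K$ changes lowers the convolution at $0$ by at most $\tau/d$. This is clear if $\tau=1$. If $R\subseteq\Phi$, the removed mass contributes only when some other index is outside its largest class, which has probability at most $\tau$. It remains to show that $\varphi=(\mu_1'*\dots*\mu_K')(0)$ is at most $1-\theta\tau-(1-\theta)\ell$.

Suppose first that $R\subseteq\Phi$. If two measures have masses $w,w'$ and atoms at most $(w+x)/2$ and $(w'+x')/2$, where $0\le x\le w$ and $0\le x'\le w'$, then their convolution has atoms at most $(ww'+xx')/2$. Indeed, by bilinearity it suffices to check measures with the two atoms $(w\pm x)/2$ and $(w'\pm x')/2$. Apply this repeatedly with $w_k=1-\ell_k$ and $x_k=(1-2\beta_k+\ell_k)_+$, and then use AM--GM:
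\[
\varphi+\theta\tau+(1-\theta)\ell\ \le\ \tfrac12(1-\ell)^K+\tfrac12(1-2\beta+\ell)_+^K+\theta\min\{1,K\beta\}+(1-\theta)\ell .
\]
The line $\beta=1/K$ cuts the triangle $0\le\ell\le\beta\le1$ into two polygons, and the right side is convex on each. It equals one at $(\ell,\beta)=(0,0)$, $(0,1/K)$ and $(1,1)$. It is at most one at $(0,1)$ and $(1/K,1/K)$, because $(1-1/K)^{K-1}\le1/2\le1-\theta$. So it is at most one everywhere.

Now suppose that $R\cap\Phi=\emptyset$. Normalize the measures $\mu_k'$ and translate their largest atoms to $0$. The point at which we evaluate their convolution becomes some $g\ne0$. If probability measures $\mu,\nu$ have all atoms off $0$ at most $1/2$, and $0$ is a largest atom of $\mu$, then for every $g\neq0$,
\[
(\mu*\nu)(g)\le\mu(g)\big(\nu(0)+\nu(g)\big)+\tfrac12\big(1-2\mu(g)\big)\le\tfrac12 .
\]
By induction, $\varphi\le\frac12\prod_k(1-\ell_k)\le(1-\theta)(1-\ell)$. This is the required bound with $\tau=1$.

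\paragraph{Failure.}
The case $2\rho>1-\kappa$ follows from Theorem \ref{thm:main}(c). Let $2\rho>\theta$. Mark $\lfloor d/K\rfloor$ indices in each mode, and obtain $\X'$ by changing the signs of the marked rows of the factor matrices. It differs from a generic $\X$ exactly on the entries with an odd number of marked indices. There are $(\theta+o(1))N$ of these.

The entries with exactly one marked index have density $(1-1/K)^{K-1}+o(1)>1/4$ in every slice, marked or not. Choose $\rho'$ with $\theta/2<\rho'<\min\{\rho,1/4\}$. By Hoeffding's inequality, a suitable random subset $\Omega$ of these entries has density $\rho'+o(1)$ in every slice. Define $\Z$ by \eqref{mix}. Then $\|\Z-\X\|_{\slice}\le\rho$ for large $d$, while
\[
\|\Z-\X'\|_0=(\theta-\rho'+o(1))N<(\rho'+o(1))N=\|\Z-\X\|_0 .
\]
So $\X$ does not solve \eqref{P0}. \qed

\end{document}
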